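\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath, amssymb, amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\face}{\trianglelefteqslant}

\title{\LARGE \bf An Exact Criterion for Distributed Target Tracking on Temporal Cellular Sheaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
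Temporal cellular sheaves describe multi-agent systems whose state spaces, communication maps, and links all change with time. This work gives a necessary and sufficient condition for target tracking on them in discrete time. We assume two-way links, uniformly bounded data, and gluing maps under which each agent's state determines its next state. These dynamics may be arbitrarily unstable, and no constraint has to recur. We prove that a centralized estimator can track the target if and only if every relative section of every limiting sheaf tends to zero. In that case, so can a linear observer in which each agent stores only an estimate of its own state and sends one edge-stalk vector per link and step. Its gains are bounded and depend on the past of the whole sheaf, while a finite bank of such observers needs only local information. When there are finitely many modes or the dynamics are invertible, finite-time tracking is characterized by a zigzag barcode and is achieved by an explicit distributed observer.
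\end{abstract}

\section{Introduction}
Coordination laws for multi-agent systems (MASs) must keep working while links appear and disappear. The usual hypothesis is joint connectivity, which asks that the links used in each bounded time window connect the network~\cite{Meng2018,Pan2020}. Cellular sheaves extend graph models to agents that have different state spaces and compare only linear functions of their states~\cite{Hansen2019}. Target tracking on a fixed sheaf was treated in~\cite{Hanks2026}.

Fallin et al.~\cite{Fallin2026} introduced temporal cellular sheaves, which glue a sequence of sheaves along morphisms (see also~\cite{Leal2026}). Their tracking theorem concerns the case in which every snapshot is a restriction of one fixed sheaf and the gluing maps are identities. They show that joint extensibility, a sheaf analogue of joint connectivity, lets sheaf diffusion keep the estimation error within a multiple of the target's speed. They also point out that their notion of gluing is much more general. It includes agents with their own dynamics, stalks that change dimension, and restriction maps that never repeat. We ask which of these general temporal sheaves can be tracked.

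Diffusion does not answer this question, since it can diverge for every gain once the gluing maps expand (Example~\ref{ex:diffusion}). Centralized filtering does not answer it either. A Kalman filter uses each measurement to correct every correlated agent, whereas a link corrects only its endpoints and may never be available again. We show that this restriction has no effect on whether tracking is possible.

Several lines of work are close to this result. Distributed observers for unstable plants are known when each agent estimates the entire state, which is the case of a constant sheaf~\cite{Park2017,Battistelli2014}. In particular,~\cite{Mitra2022} obtains finite-time convergence for time-invariant plants over time-varying directed graphs. Agents that estimate only their own states are studied in cooperative localization, where the exact filter updates the whole team~\cite{Roumeliotis2002}, and where partial updates~\cite{Kia2018} and optimized sparse gains~\cite{Viegas2018} have been proposed. For time-invariant plants, the obstructions caused by a gain pattern are the fixed modes of~\cite{Wang1973}, some of which can be removed by time-varying feedback~\cite{Anderson1981a,Khargonekar1994}. For time-varying plants, uniform detectability characterizes the existence of an unstructured observer gain~\cite{Anderson1981b}. We know of no earlier result showing that it also suffices for a gain confined to the endpoints of each link.

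Under the assumptions stated in the abstract, the contributions are as follows.
\begin{itemize}
\item \textit{An exact tracking criterion.} Centralized tracking, decay of the relative sections of all limiting sheaves, and exponential tracking by a local observer are equivalent (Theorem~\ref{thm:main}). Locality also leaves the infimal decay rate unchanged (Corollary~\ref{cor:sparse}).
\item \textit{Finite-time tracking.} For finitely many modes or invertible dynamics, finite-time tracking is possible exactly when the bars of a zigzag barcode have bounded length. The gains are then explicit and are computed by the agents (Theorem~\ref{thm:finite}).
\item \textit{Exact tracking under joint extensibility.} In the setting of~\cite{Fallin2026}, a sampled observer tracks, exactly and in finite time, every target that obeys a known constant-coefficient linear differential equation, stable or not (Corollary~\ref{cor:source}).
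\end{itemize}
The constants in Theorem~\ref{thm:main} come from compactness and are not estimated. We treat the observer only, and not the controller that steers each agent to its estimate.

\section{Notation and Preliminaries}
Let $V_q\triangleq\{1,\ldots,N\}$ be the set of agents and let $\tau$ be the target. A cellular sheaf $\F$ on an undirected graph with vertex set $V_q\cup\{\tau\}$ assigns a Euclidean stalk to each vertex and edge, and a linear restriction map $\F_{i\face e}:\F(i)\to\F(e)$ to each incidence. After orienting the edges, its coboundary is $(\delta x)_e\triangleq\F_{i\face e}x_i-\F_{j\face e}x_j$ for $e=\{i,j\}$. The relative cohomology $H^0(\F,\tau)$ consists of the $x$ with $\delta x=0$ and $x_\tau=0$. For a vector $u=(u_i)_{i\in V_q}$, let $\supp u\triangleq\{i\mid u_i\neq0\}$. Norms are Euclidean or induced, and $\dagger$ denotes the pseudoinverse.

\section{Temporal Cellular Sheaves}\label{sec:sheaves}
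\subsection{Snapshots and Gluing Maps}
A temporal cellular sheaf in the sense of~\cite{Fallin2026} is generated under pushouts by cospans $\F_k\to\mathcal{J}_k\leftarrow\F_{k+1}$, $k\in\mathbb{Z}_{\geq0}$. We use only the snapshots $\F_k$ and the components of the cospans at the agents,
\begin{align*}
\F_k(i)\xrightarrow{\ a_i(k)\ }\mathcal{J}_k(i)\xleftarrow{\ b_i(k)\ }\F_{k+1}(i).
\end{align*}
Every choice of such data occurs, since the edge stalks of $\mathcal{J}_k$ may be taken to be zero. The agents need not know the sheaf in advance, so we work with a family $\Sh$ of temporal sheaves. For a single sheaf, $\Sh$ is the set of its time shifts.

\begin{assumption}\label{ass:family}
The family $\Sh$ is closed under deletion of the first time step, and all snapshots have vertex set $V_q\cup\{\tau\}$. Each $b_i(k)$ is injective. The stalk dimensions, the restriction maps, and the maps $a_i(k)$, $b_i(k)$, $b_i(k)^\dagger$ are bounded uniformly in $k$ and over $\Sh$.
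\end{assumption}

We pad all stalks to constant dimensions. Padded coordinates are ignored by $a_i$ and by the restriction maps, and $b_i$ maps them identically to a new summand of $\mathcal{J}_k(i)$. An absent edge is represented by zero restriction maps. Thus $\F_k(i)=\R^{n_i}$, and we set $n\triangleq\sum_{i\in V_q}n_i$.

The restriction maps of $\F_k$ and the maps $a_i(k),b_i(k)$ together form the \emph{mode} $\omega_k$. The closure $\Omega$ of the set of all modes is compact, and $b_i$ is injective on $\Omega$. Let $\bar\Sh$ be the closure of $\Sh$ in the product space of sequences in $\Omega$. It is compact and shift-invariant. Following the use of limiting equations in stability theory~\cite{Artstein1978}, we call its members \emph{limiting sheaves}. They include the members of $\Sh$.

\subsection{Relative Sections and Barcodes}
\begin{definition}[Defect]
Let $x_\tau(k)$ be a target sequence and let $x(k)\in\R^n$. The \emph{defect} $d(k)$ is the vector formed by the coboundary of $(x(k),x_\tau(k))$ in $\F_k$ and the gluing errors
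\begin{align*}
w_i(k)\triangleq b_i(k)x_i(k+1)-a_i(k)x_i(k),\qquad i\in V_q.
\end{align*}
A \emph{relative section} is a sequence $x$ whose defects all vanish when $x_\tau\equiv0$. A \emph{$T$-step relative section} is defined by requiring this only for $0\leq k<T$.
\end{definition}

Put $H_k\triangleq H^0(\F_k,\tau)$ and $J_k\triangleq\oplus_{i\in V_q}\mathcal{J}_k(i)$. The gluing maps give, for each window $[k,l]$, a zigzag
\begin{align}\label{eq:zigzag}
H_k\to J_k\leftarrow H_{k+1}\to\cdots\to J_{l-1}\leftarrow H_l.
\end{align}
Such a diagram is a direct sum of interval modules, called bars~\cite{Carlsson2010}. A bar has one-dimensional terms joined by isomorphisms on an interval, and zero terms elsewhere. We say that the window is \emph{spanned} if some bar covers all of~\eqref{eq:zigzag}. The bars of $\bar\Sh$ have \emph{bounded length} if, for some $T$, no window of $T$ snapshots of a limiting sheaf is spanned.

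\begin{lemma}\label{lem:bars}
The window $[k,l]$ is spanned if and only if there are $x(s)\in H_s$, $k\leq s\leq l$, with zero gluing errors and $x(l)\neq0$.
\end{lemma}
\begin{proof}
A spanning bar supplies such vectors. Conversely, decompose the given vectors along the bars, and choose a bar in which the component of $x(l)$ is nonzero. The components in this bar have zero gluing errors, so they remain nonzero down to its left end. That end cannot be a term $J_s$, where a nonzero vector from the right would have to equal zero from the left. It cannot be a term $H_s$ with $s>k$, because the maps $b_i(s-1)$ are injective. Hence the bar spans the window.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
\subsection{Tracking Objective}
The sequence $x(k)$ represents the unknown desired states, which fit the sheaf and the target up to the defect. In~\cite{Fallin2026}, $x$ is the extension of the target state, and its only defect is its increment. The defect also accounts for model errors and for constraints that are not exactly consistent.

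\begin{definition}[Tracking]\label{def:tracking}
An \emph{estimator} is any map that assigns a sequence $\hat x(k)\in\R^n$ to a sheaf in $\Sh$ and a target sequence. It \emph{tracks} if there are $\varsigma\in\mathcal{KL}$ and $\varphi\in\mathcal{K}$ such that
\begin{align}\label{eq:iss}
\norm{x(k)-\hat x(k)}\leq\varsigma(\norm{x(0)},k)+\varphi\Big(\max_{s\leq k}\norm{d(s)}\Big)
\end{align}
for all sheaves in $\Sh$, all $x_\tau$ and $x$, and all $k$. It \emph{tracks exponentially} if $\varsigma(r,k)=c\lambda^kr$ and $\varphi(r)=cr$ with $\lambda<1$. It \emph{tracks in finite time} $T_0$ if $\norm{x(k)-\hat x(k)}\leq c\max_{s\leq k}\norm{d(s)}$ for all $k\geq T_0$.
\end{definition}

An estimator may be centralized and nonlinear, and it may use unlimited memory.

\subsection{Error System}
Define
\begin{align*}
A_i\triangleq b_i^\dagger a_i,\qquad Z_i\triangleq(I-b_ib_i^\dagger)a_i,
\end{align*}
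which are continuous functions of the mode. Then
\begin{align}\label{eq:gluing}
x_i(k+1)=A_ix_i(k)+b_i^\dagger w_i,\quad Z_ix_i(k)=(b_ib_i^\dagger-I)w_i.
\end{align}
Thus $A_i$ describes the dynamics of agent $i$, and $Z_i$ is an internal constraint.

Index the constraints by the pairs $e$ of vertices and the singletons $e=\{i\}$, $i\in V_q$. For $u\in\R^n$, let $C_eu\triangleq(\delta(u,0))_e$ for a pair and $C_{\{i\}}u\triangleq Z_iu_i$. Let $C_{(i)}$ be the stack of all $C_e$ with $i\in e$. By~\eqref{eq:gluing}, $u$ is a relative section exactly when
\begin{align}\label{eq:section}
u_i(k+1)=A_i(k)u_i(k),\qquad C_e(k)u(k)=0
\end{align}
for all $i$, $e$, and $k$. Lemmas~\ref{lem:support}--\ref{lem:bounded} below use only~\eqref{eq:section} and the property
\begin{align}\label{eq:local}
e\cap\supp u=\emptyset\quad\Longrightarrow\quad C_eu=0.
\end{align}

\begin{assumption}\label{ass:twoway}
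At each step, every agent receives a message from each of its current neighbors. An agent adjacent to the target through an edge $e$ receives $\F_{\tau\face e}x_\tau$.
\end{assumption}

Let $y_e\triangleq-(\delta(\hat x,x_\tau))_e$ for a pair and $y_{\{i\}}\triangleq-Z_i\hat x_i$, and let $y_{(i)}$ be the stack of all $y_e$ with $i\in e$. Agent $i$ can form $y_{(i)}$ from one edge-stalk vector per neighbor. A \emph{local observer} has the form
\begin{align}\label{eq:observer}
\hat x_i(k+1)=A_i(k)\hat x_i(k)+K_i(k)y_{(i)}(k),\quad\hat x_i(0)=0.
\end{align}
We call an observer \emph{distributed} if, in addition, everything that agent $i$ uses is computed from its own maps, a common clock, fixed constants, and the messages it receives.

For $K=(K_i)_{i\in V_q}$, put $\norm{K}\triangleq\max_i\norm{K_i}$ and define the matrix $M(\omega,K)$ by
\begin{align*}
\big(M(\omega,K)u\big)_i\triangleq A_iu_i-K_iC_{(i)}u.
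\end{align*}
Let $\tilde x\triangleq x-\hat x$. By~\eqref{eq:gluing}, $y_e$ differs from $C_e\tilde x$ by a bounded linear function of $d$. Hence
\begin{align}\label{eq:error}
\tilde x(k+1)=M(\omega_k,K(k))\tilde x(k)+\eta(k),
\end{align}
where $\norm{\eta(k)}\leq c_0(1+\norm{K(k)})\norm{d(k)}$ and $c_0$ depends only on $\Omega$. Let $\Phi(k,s)$ denote the transition matrix of~\eqref{eq:error}.

\section{Observer Design}\label{sec:design}
\subsection{Elimination Gains}
The design removes one error direction at a time, and removes it from one agent at a time. For $u\in\R^n$ with $C_{(i)}u\neq0$, define
\begin{align}\label{eq:gain}
\kappa_i(\omega,u)\triangleq\frac{A_iu_i\,(C_{(i)}u)^\top}{\norm{C_{(i)}u}^2}.
\end{align}
We say that agent $i$ \emph{eliminates} $u$ when it uses this gain.

\begin{lemma}\label{lem:support}
Suppose that each agent either eliminates $u$ or uses a gain with $K_iC_{(i)}u=0$, and let $u^+\triangleq M(\omega,K)u$. Then $u_i^+=0$ in the first case and $u_i^+=A_iu_i$ in the second, so $\supp u^+\subseteq\supp u$. Moreover, if $C_eu\neq0$, then some $i\in\supp u$ satisfies $\norm{C_{(i)}u}\geq\norm{C_eu}$.
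\end{lemma}
\begin{proof}
The first statement follows by substitution. For the second,~\eqref{eq:local} gives $i\in e\cap\supp u$, and $C_e$ is a block of $C_{(i)}$.
\end{proof}

The second statement is where two-way links matter. An error that violates a constraint is always noticed by an agent that carries part of it.

Let $u^1,\ldots,u^n$ be the columns of a matrix $U$. The \emph{priority gain} $K^{\mathrm p}(\omega,U)$ is defined as follows. Agent $i$ eliminates $u^m$, where $m$ is the least index with $C_{(i)}u^m\neq0$, and it uses the zero gain if there is no such index. This gain need not be bounded, and it serves only as a tool in the analysis.

\subsection{Distributed Update Law}\label{subsec:law}
The explicit observer has parameters $T\in\mathbb{Z}_{>0}$ and $\theta>0$. Time is divided into epochs of $n$ phases, and each phase consists of $N$ blocks of $T$ steps. Besides $\hat x_i$, agent $i$ stores the block row $U_i\in\R^{n_i\times n}$ of a matrix $U$, which is reset to the identity at the start of each epoch. In phase $m$, let $u$ be the $m$th column of $U$. Agent $i$ applies~\eqref{eq:observer} with
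\begin{align}\label{eq:rule}
K_i=\begin{cases}\kappa_i(\omega,u),&\norm{C_{(i)}u}\geq\theta\norm{u_i}>0,\\0,&\text{otherwise,}\end{cases}
\end{align}
and updates
\begin{align}\label{eq:rows}
U_i\leftarrow A_iU_i-K_iC_{(i)}U.
\end{align}
Thus $U$ is the transition matrix since the start of the epoch, and $\norm{K_i}\leq\norm{A_i}/\theta$. The observer is distributed, since agent $i$ needs only $\F_{j\face e}\hat x_j$ and $\F_{j\face e}U_j$ from a neighboring agent $j$. Storing local factors of the joint error statistics is an idea from cooperative localization~\cite{Roumeliotis2002,Kia2018}.

\section{Stability Analysis}\label{sec:stability}
We say that $\Sh$ is \emph{detectable} if every relative section of every limiting sheaf tends to zero. We first show that the priority gain succeeds on each sheaf separately.

\begin{lemma}\label{lem:priority}
Let $\Sh$ be detectable and let $(\omega_k)\in\bar\Sh$. If $U(0)=I$ and
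\begin{align*}
U(k+1)=M\big(\omega_k,K^{\mathrm p}(\omega_k,U(k))\big)U(k),
\end{align*}
then $U(k)\to0$.
\end{lemma}
\begin{proof}
We show by induction on $m$ that there is a time $k_m$ such that $C_e(k)u^l(k)=0$ for all $e$, all $l\leq m$, and all $k\geq k_m$. Take $k_0=0$, and suppose that $k_{m-1}$ exists.

For $k\geq k_{m-1}$, every agent with $C_{(i)}u^m\neq0$ eliminates $u^m$, and every other agent has $K_iC_{(i)}u^m=0$. By Lemma~\ref{lem:support}, the support of $u^m$ never grows from then on, and it loses an agent at each step at which some $C_eu^m$ is nonzero. There are therefore at most $N$ such steps, and $k_m$ exists.

From time $k_n$ on, every column satisfies~\eqref{eq:section}. It is thus a relative section of a shift of $(\omega_k)$, which is a limiting sheaf, and so it tends to zero.
\end{proof}

Lemma~\ref{lem:priority} bounds neither the gains nor the convergence time. Small values of $C_{(i)}u^m$ produce large gains, and an observer that does not know the future cannot tell whether they are safe to ignore. The next lemma obtains uniform bounds without looking ahead. It combines compactness with the classical argument for open games~\cite{Gale1953}.

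\begin{lemma}\label{lem:bounded}
Let $\Sh$ be detectable. There are constants $L$, $c$, and $\lambda<1$, and gains $K(k)$ that are functions of $\omega_0,\ldots,\omega_k$, such that
\begin{align}\label{eq:uniform}
\norm{K(k)}\leq L,\qquad\norm{\Phi(k,s)}\leq c\lambda^{k-s}
\end{align}
for all $k\geq s\geq0$ and all limiting sheaves.
\end{lemma}
\begin{proof}
Let $X_k$ be the compact set of prefixes of length $k$ of sequences in $\bar\Sh$, so that $X_0$ contains only the empty word. We define sets $W_j^k\subseteq X_k\times\R^{n\times n}$ by induction on $j$, for all $k$ at once. Let
\begin{align*}
W_0^k\triangleq\{(p,U)\mid\norm{U}<1/2\}.
\end{align*}
Let $O_j^k$ be the set of $(p\omega,U)\in X_{k+1}\times\R^{n\times n}$ for which some $K$ with $\norm{K}\leq j+1$ satisfies
\begin{align*}
\big(p\omega,M(\omega,K)U\big)\in W_j^{k+1}.
\end{align*}
Let $W_{j+1}^k$ be the union of $W_j^k$ and the set of $(p,U)$ such that $(p\omega,U)\in O_j^k$ for every $\omega$ with $p\omega\in X_{k+1}$. Both $W_j^k$ and $O_j^k$ increase with $j$.

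These sets are relatively open. This is clear for $W_0^k$. If $W_j^{k+1}$ is open, then $O_j^k$ is open, being a union over $K$ of continuous preimages of an open set. Since $X_{k+1}$ is compact, the set of $(p,U)$ having some continuation outside $O_j^k$ is closed. Hence $W_{j+1}^k$ is open.

Put $W^k\triangleq\bigcup_jW_j^k$, and suppose that $(p,U)\notin W^k$. For each $j$, the modes $\omega$ with $p\omega\in X_{k+1}$ and $(p\omega,U)\notin O_j^k$ form a nonempty compact set. These sets decrease with $j$, so they have a common element $\omega$. For this mode,
\begin{align}\label{eq:losing}
\big(p\omega,M(\omega,K)U\big)\notin W^{k+1}\quad\text{for every gain }K.
\end{align}

Assume that the pair formed by the empty word and $I$ is not in $W^0$. Starting from it, repeatedly choose a mode as in~\eqref{eq:losing} and respond with the priority gain. Every prefix of the resulting sequence of modes lies in some $X_k$, so the sequence belongs to the closed set $\bar\Sh$. Along it, $\norm{U(k)}\geq1/2$ for all $k$, which contradicts Lemma~\ref{lem:priority}.

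The initial pair therefore lies in $W_L^0$ for some $L\geq1$. From a pair in $W_j^k\setminus W_{j-1}^k$, whatever the next mode is, a gain of norm at most $j$ leads into $W_{j-1}^{k+1}$. Choosing such gains makes the norm of the transition matrix less than $1/2$ within $L$ steps. At that time, restart the procedure, which is possible because $\bar\Sh$ is shift-invariant.

Let $\alpha\geq1$ bound $\norm{M(\omega,K)}$ for $\omega\in\Omega$ and $\norm{K}\leq L$. An interval $[s,k]$ consists of at least $(k-s)/L-2$ complete runs of the procedure and at most two partial runs. Thus~\eqref{eq:uniform} holds with $c=4\alpha^{2L}$ and $\lambda=2^{-1/L}$.
\end{proof}

These gains depend on the modes of the whole network. Additional memory removes that dependence.

\begin{lemma}\label{lem:bank}
If $\Sh$ is detectable, then a distributed observer built from finitely many copies of~\eqref{eq:observer} and~\eqref{eq:rows} tracks exponentially.
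\end{lemma}
\begin{proof}
By~\eqref{eq:uniform}, there is $\ell$ such that, on every limiting sheaf, some word of $\ell$ gains of norm at most $L$ gives $\norm{\Phi(\ell,0)}<1/(4\sqrt N)$. The matrix $\Phi(\ell,0)$ is a uniformly continuous function of the $\ell$ modes and these gains. Hence there is a fixed finite list of gain words such that, on every limiting sheaf, at least one listed word gives $\norm{\Phi(\ell,0)}<1/(2\sqrt N)$.

Divide time into epochs of $\ell$ steps. In each epoch, run one copy of~\eqref{eq:observer} and~\eqref{eq:rows} for each listed word, starting every copy from the current estimate and from $U=I$. During the epoch, output the first copy. At its end, agent $i$ keeps the estimate of a copy that minimizes $\norm{U_i}$.

Different agents may keep different copies. Nevertheless, the new error of agent $i$ is its selected $U_i$ times the old error $\tilde x$, plus a term bounded by a constant times the largest defect in the epoch. Every selected block row has norm less than $1/(2\sqrt N)$, so their stack has norm less than $1/2$. Iterating over epochs, and using bounded growth within each epoch, proves the claim.
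\end{proof}

The criterion follows from these lemmas.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:family} and~\ref{ass:twoway}, the following are equivalent.
\begin{itemize}
\item[(a)] Some estimator tracks.
\item[(b)] Every relative section of every limiting sheaf tends to zero.
\item[(c)] The local observer~\eqref{eq:observer} tracks exponentially for some uniformly bounded gains $K(k)$ that depend only on $\omega_0,\ldots,\omega_k$.
\item[(d)] A distributed observer with finite-dimensional memory tracks exponentially.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (a) and take $x_\tau\equiv0$. Applying~\eqref{eq:iss} to $x\equiv0$ shows that the estimator returns $\hat x\equiv0$. Hence every sequence $x$ satisfies
\begin{align}\label{eq:apriori}
\norm{x(k)}\leq\varsigma(\norm{x(0)},k)+\varphi\Big(\max_{s\leq k}\norm{d(s)}\Big)
\end{align}
on every sheaf in $\Sh$. Let $x$ be a relative section of a limiting sheaf and fix $k$. Along members of $\Sh$ converging to that sheaf, the defects of $x$ at times $s\leq k$ tend to zero. Thus $\norm{x(k)}\leq\varsigma(\norm{x(0)},k)$, which gives (b).

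Under (b), Lemma~\ref{lem:bounded} and variation of constants in~\eqref{eq:error} give (c), and Lemma~\ref{lem:bank} gives (d). Each of (c) and (d) implies (a).
\end{proof}

The result has a form that does not mention sheaves. It applies, for instance, to linear cooperative localization with relative measurements.

\begin{corollary}\label{cor:sparse}
Let $A(k)=\mathrm{blkdiag}\{A_i(k)\}_{i\in V_q}$ and $C(k)$ be bounded sequences of matrices. Suppose that the row blocks of $C(k)$ are indexed by subsets $e\subseteq V_q$, and that block $e$ depends only on the agents in $e$. Suppose that, for some bounded sequence $K(k)$ and some $c,\rho>0$, the transition matrices of $A-KC$ are bounded by $c\rho^{k-s}$. Then, for every $\rho'>\rho$, a bound $c'(\rho')^{k-s}$ is achieved by a bounded sequence of gains whose $(i,e)$ block is zero unless $i\in e$. The gain at time $k$ depends only on the matrices up to time $k$ and on the set of shifts of $(A,C)$, which is fixed at design time.
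\end{corollary}
\begin{proof}
Use the pairs $(A(k)/\rho',C(k))$ as modes, and let $\Sh$ be the set of shifts of this sequence. On a member of $\Sh$, a solution of $u(k+1)=A(k)u(k)/\rho'$ satisfies
\begin{align*}
\norm{u(k)}\leq c(\rho/\rho')^k\norm{u(0)}+c''\max_{s<k}\norm{C(s)u(s)},
\end{align*}
as is seen by writing $A=(A-KC)+KC$. This inequality passes to $\bar\Sh$, so every solution of~\eqref{eq:section} on $\bar\Sh$ tends to zero. Property~\eqref{eq:local} holds, so Lemma~\ref{lem:bounded} applies. Multiply its gains by $\rho'$.
\end{proof}

We next analyze the explicit observer of Section~\ref{subsec:law}.

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{ass:family} and~\ref{ass:twoway} hold. Suppose that $\Omega$ is finite, or that every $A_i$ is invertible at every mode of $\Omega$. Then some estimator tracks in finite time if and only if the bars of $\bar\Sh$ have bounded length. If no window of $T$ snapshots of a limiting sheaf is spanned, then there is $\theta>0$ for which the distributed observer~\eqref{eq:observer}, \eqref{eq:rule}, \eqref{eq:rows} satisfies
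\begin{align}\label{eq:finite}
\norm{\tilde x(k)}\leq c\max_{\max\{0,k-2T_0\}\leq s<k}\norm{d(s)}
\end{align}
for all $k\geq T_0\triangleq nNT$, with $c$ uniform over $\Sh$.
\end{theorem}
\begin{proof}
Suppose that an estimator tracks in some finite time $T_1$. The argument for~\eqref{eq:apriori} shows that every $(T_1+1)$-step relative section of a limiting sheaf has $x(T_1)=0$, and hence $x(T_1+1)=0$. By Lemma~\ref{lem:bars} and shift invariance, no window of $T_1+2$ snapshots is spanned.

Conversely, suppose that no window of $T$ snapshots is spanned. By Lemma~\ref{lem:bars}, every $T$-step relative section has $x(T-1)=0$, and hence $x(T)=0$. We claim that $\theta$ can be chosen with the following property: if no agent eliminates the current column $u$ during a block, then $u=0$ at the end of that block. In such a block, $u$ evolves by $u_i\leftarrow A_iu_i$.

Suppose first that the $A_i$ are invertible. Then there is no nonzero $T$-step relative section. By compactness, there is $\mu>0$ such that every solution of $u_i(s+1)=A_i(s)u_i(s)$ on a limiting sheaf satisfies
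\begin{align*}
\max_{s<T}\max_e\norm{C_e(s)u(s)}\geq\mu\norm{u(0)}.
\end{align*}
Let $\gamma\geq1$ bound all $\norm{A_i}$ and set $\theta\triangleq\mu/\gamma^T$. If $u(0)\neq0$, Lemma~\ref{lem:support} gives $s<T$ and $i\in\supp u(s)$ with
\begin{align*}
\norm{C_{(i)}(s)u(s)}\geq\mu\norm{u(0)}\geq\theta\norm{u_i(s)}.
\end{align*}
That agent would eliminate $u$, which proves the claim in this case.

Suppose next that $\Omega$ is finite. Consider the rule under which agent $i$ eliminates $u$ whenever $u_i\neq0$ and $C_{(i)}u\neq0$. Only finitely many words of modes fill an epoch, so only finitely many positive ratios $\norm{C_{(i)}u}/\norm{u_i}$ occur under this rule. Take $\theta>0$ no larger than any of them. By induction on the steps,~\eqref{eq:rule} then coincides with this rule. In a block without an elimination, Lemma~\ref{lem:support} gives $C_eu=0$ for all $e$ at every step. Thus $u$ is a $T$-step relative section and ends at zero, which proves the claim.

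During phase $m$, the support of the $m$th column never grows, by Lemma~\ref{lem:support}. In each block it either loses an agent or becomes empty. The column is therefore zero after $N$ blocks, and it stays zero in later phases. Hence $U=0$ at the end of each epoch. The gains are bounded, so~\eqref{eq:error} gives~\eqref{eq:finite}.
\end{proof}

\begin{remark}\label{rem:neutral}
If $\norm{A_iv}\geq\norm{v}$ for all $i$, $v$, and modes, then the conditions of Theorems~\ref{thm:main} and~\ref{thm:finite} coincide. Indeed, bounded bars force every relative section to vanish. If the bars are unbounded, normalize the initial values of the sections given by Lemma~\ref{lem:bars} and pass to a limit. The result is a nonzero relative section whose norm never decreases. For sub-sheaves of a fixed sheaf glued by identities, a window is spanned exactly when its union sheaf has nonzero relative cohomology. In that case, joint extensibility over windows of bounded length is necessary for every estimator in Definition~\ref{def:tracking}.
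\end{remark}

Finally, we return to the continuous-time setting of~\cite{Fallin2026}. Let $\F$ be a fixed sheaf with coboundary $[\delta_q,\delta_\tau]$, where $\delta_q$ is injective and $\mathrm{Im}\,\delta_\tau\subseteq\mathrm{Im}\,\delta_q$. The desired state is $x^\ast\triangleq-\delta_q^\dagger\delta_\tau x_\tau$. A switching signal selects sub-sheaves of $\F$ and has dwell times at least $\beta_\sigma>0$. The time axis is partitioned into windows of length at most $B_\sigma$, each a union of dwell intervals. Joint extensibility means that the union sheaf of each window has zero relative cohomology.

\begin{corollary}\label{cor:source}
Assume this setting and joint extensibility, and let $\pi$ be a monic real polynomial of degree $r\geq1$. There are a sampled distributed observer and constants $c,t^\ast$, depending only on $\F$, $\pi$, $\beta_\sigma$, and $B_\sigma$, such that
\begin{align*}
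\norm{x^\ast(t)-\hat x(t)}\leq c\sup_{s\leq t}\big\lVert\pi(\tfrac{d}{ds})x_\tau(s)\big\rVert
\end{align*}
for all $t\geq t^\ast$ and every $r$-times continuously differentiable target.
\end{corollary}
\begin{proof}
Choose a sampling period $h\leq\beta_\sigma/r$ so small that $z\mapsto e^{hz}$ is injective on the roots of $\pi$. A solution of $\pi(d/dt)f=0$ that vanishes at $r$ consecutive samples is then zero. Indeed, its samples satisfy a recurrence of order $r$, so they all vanish, and the sequences $k^je^{khz}$ are linearly independent.

Give agent $i$ the stalk $\F(i)^r$, which holds a value and its first $r-1$ derivatives. Let $b_i=I$ and $a_i=e^{hS}\otimes I$, where $S$ is the companion matrix of $\pi$. At step $k$, use the edges active at time $kh$, with the restriction maps of $\F$ applied to the value component. All admissible signals and their shifts form a family with finitely many modes. Let $x(k)$ consist of $x^\ast(kh)$ and its derivatives. Its edge defects vanish because $\delta_qx^\ast+\delta_\tau x_\tau=0$. Its gluing errors are bounded by a constant times the supremum of $\norm{\pi(d/ds)x_\tau}$ over the sampling interval.

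Consider $T\triangleq\lceil2B_\sigma/h\rceil+1$ consecutive snapshots, and vectors as in Lemma~\ref{lem:bars} with zero gluing errors. They are the sampled derivatives of a solution $f$ of $\pi(d/dt)f=0$. The sampled time span contains an entire window. Each edge $e$ of the union sheaf of that window is active at $r$ consecutive samples, where $(\delta_qf)_e$ vanishes. Thus $(\delta_qf)_e$ vanishes identically, and joint extensibility gives $f\equiv0$. No window of $T$ snapshots is therefore spanned, and~\eqref{eq:finite} applies. Between samples, propagate the estimate by $e^{(t-kh)S}\otimes I$ and output its value component. The same bound follows with a larger constant.
\end{proof}

For $\pi(z)=z$, the error is proportional to the target's speed, as in~\cite{Fallin2026}. If $\dot x_\tau=Qx_\tau$ for a known matrix $Q$, taking $\pi$ to be the characteristic polynomial of $Q$ makes the error zero after time $t^\ast$.

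\section{Examples}\label{sec:examples}
All examples use scalar stalks and identity restriction maps.

\begin{example}[Diffusion is not enough]\label{ex:diffusion}
Let $N=2$, $a_i=2$, and $b_i=1$. Activate $\{1,\tau\}$ at even steps and $\{1,2\}$ at odd steps. No window of two snapshots is spanned, so Theorem~\ref{thm:finite} applies. Diffusion with gain $g\geq0$, followed by prediction, instead multiplies the error by $2e^{-gL_k}$, where $L_k$ is the grounded Laplacian. These matrices are entrywise nonnegative. Their diagonal entry for agent $2$ is $2$ at even steps and $1+e^{-2g}$ at odd steps. From the initial error $(0,1)$, the error of agent $2$ at least doubles in every period, for every $g$.
\end{example}

\begin{example}[The structural assumptions are needed]
Take the fixed path $\tau,1,2$. The centralized estimate $\hat x_i(k)=x_\tau(k)$ tracks for any gluing maps. If $a_i=b_i=1$ but agent $2$ receives no messages, it cannot learn a constant target. If the links are two-way but $\mathcal{J}_k(i)=0$, so that $b_i$ is not injective, then $x_i=x_\tau$ has zero defect for every target sequence. Agent $2$ cannot know $x_\tau(k)$ from earlier exchanges. Thus neither Assumption~\ref{ass:twoway} nor the injectivity of $b_i$ can be omitted.
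\end{example}

\begin{example}[Locality affects the constants]
Take the fixed path $\tau,1,\ldots,N$ with $a_i=2$ and $b_i=1$. The centralized estimate $\hat x_i(k)=x_\tau(k)$ has error at most $N\norm{d(k)}$. Let $x_i=x_\tau$, where the target is zero until time $k-N$, equals $1$ at the next step, and doubles afterward. The only nonzero defect has norm $\sqrt N$. Since messages travel one edge per step, agent $N$ still outputs zero at time $k$, and its error is $2^{N-1}$. The constant $c$ in Theorem~\ref{thm:main}(c), (d) must therefore grow exponentially with $N$ in general.
\end{example}

\section{Conclusion}
For discrete-time temporal cellular sheaves satisfying Assumptions~\ref{ass:family} and~\ref{ass:twoway}, a local observer can track the target whenever any estimator can, and this happens exactly when the relative sections of all limiting sheaves decay. For finitely many modes or invertible dynamics, bounded bar length characterizes finite-time tracking, and the agents can compute the required gains themselves. It remains open whether, in the general detectable case, the gains can be computed locally without a bank of estimates, and how small the amplification of defects can be made.

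\begin{thebibliography}{99}
\bibitem{Meng2018} H. Meng, Z. Chen, and R. Middleton, ``Consensus of multiagents in switching networks using input-to-state stability of switched systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~11, pp.~3964--3971, 2018.
\bibitem{Pan2020} L. Pan, H. Shao, M. Mesbahi, Y. Xi, and D. Li, ``Consensus on matrix-weighted time-varying networks,'' arXiv:2001.11179, 2020.
\bibitem{Hansen2019} J. Hansen and R. Ghrist, ``Toward a spectral theory of cellular sheaves,'' \emph{J. Appl. Comput. Topol.}, vol.~3, no.~4, pp.~315--358, 2019.
\bibitem{Hanks2026} T. Hanks, C. F. Nino, J. Bou Barcelo, A. Copeland, W. Dixon, and J. Fairbanks, ``Heterogeneous multi-agent multi-target tracking using cellular sheaves,'' in \emph{Eur. Control Conf.}, pp.~1990--1997, 2026.
\bibitem{Fallin2026} B. Fallin, W. Leal, A. Copeland, B. M. Bumpus, J. Fairbanks, and W. E. Dixon, ``A temporal cellular sheaf framework for multi-agent systems with switching communication topologies,'' arXiv:2610.40991, 2026.
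\bibitem{Leal2026} W. Leal, B. M. Bumpus, J. K. Nickel, J. Garc\'ia, J. Fairbanks, and W. Dixon, ``Time-varying data as sheaves: An invitation to narratives,'' arXiv:2609.09056, 2026.
\bibitem{Park2017} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~2, pp.~561--576, 2017.
\bibitem{Battistelli2014} G. Battistelli and L. Chisci, ``Kullback--Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability,'' \emph{Automatica}, vol.~50, no.~3, pp.~707--718, 2014.
\bibitem{Mitra2022} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~12, pp.~6349--6365, 2022.
\bibitem{Roumeliotis2002} S. I. Roumeliotis and G. A. Bekey, ``Distributed multirobot localization,'' \emph{IEEE Trans. Robot. Autom.}, vol.~18, no.~5, pp.~781--795, 2002.
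\bibitem{Kia2018} S. S. Kia, J. Hechtbauer, D. Gogokhiya, and S. Mart\'inez, ``Server-assisted distributed cooperative localization over unreliable communication links,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~5, pp.~1392--1399, 2018.
\bibitem{Viegas2018} D. Viegas, P. Batista, P. Oliveira, and C. Silvestre, ``Discrete-time distributed Kalman filter design for formations of autonomous vehicles,'' \emph{Control Eng. Pract.}, vol.~75, pp.~55--68, 2018.
\bibitem{Wang1973} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~18, no.~5, pp.~473--478, 1973.
\bibitem{Anderson1981a} B. D. O. Anderson and J. B. Moore, ``Time-varying feedback laws for decentralized control,'' \emph{IEEE Trans. Autom. Control}, vol.~26, no.~5, pp.~1133--1139, 1981.
\bibitem{Khargonekar1994} P. P. Khargonekar and A. B. \"Ozg\"uler, ``Decentralized control and periodic feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~4, pp.~877--882, 1994.
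\bibitem{Anderson1981b} B. D. O. Anderson and J. B. Moore, ``Detectability and stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J. Control Optim.}, vol.~19, no.~1, pp.~20--32, 1981.
\bibitem{Artstein1978} Z. Artstein, ``Uniform asymptotic stability via the limiting equations,'' \emph{J. Differential Equations}, vol.~27, no.~2, pp.~172--189, 1978.
\bibitem{Carlsson2010} G. Carlsson and V. de Silva, ``Zigzag persistence,'' \emph{Found. Comput. Math.}, vol.~10, no.~4, pp.~367--405, 2010.
\bibitem{Gale1953} D. Gale and F. M. Stewart, ``Infinite games with perfect information,'' in \emph{Contributions to the Theory of Games II}, pp.~245--266, Princeton Univ. Press, 1953.
\end{thebibliography}
\end{document}
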